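# Additive Edge Contraction for Multicut in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive edge contraction for the multicut (correlation clustering) problem joins two clusters whenever this lowers the objective, and stops when no such join is left. We ask whether this process can be completed in parallel, and show that it can. Our algorithm repeats three steps: (1) splitting the nodes into centres and leaves, (2) attaching leaves to centres with probabilities found by message passing over conflicted triangles and (3) contracting the resulting stars.

For arbitrary real costs the algorithm needs near-linear work, polylogarithmic depth and $O(\log n)$ contraction rounds, which is optimal for star contractions. A deterministic version runs in NC. In contrast, the contraction rules of the GPU solver RAMA can need $n-1$ rounds, and following the greedy order is P-hard even within a factor $n^{1-\varepsilon}$. We also obtain both per-iteration guarantees of the Leiden algorithm in near-linear work and polylogarithmic depth.

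## 1. Introduction

The multicut problem asks for a clustering of a graph with positive and negative edge costs that minimizes the total cost of the edges between clusters. It is NP-hard, and large instances are commonly treated by greedy additive edge contraction (GAEC) [15]. GAEC has two guarantees: every join improves the objective, and the result cannot be improved by a further join. It performs its joins one at a time.

Abbas and Swoboda [1] moved edge contraction to the GPU. Their solver RAMA contracts a matching or a conflict-free forest in each round and is very fast in experiments, but no bound on the number of rounds is given. The obstacle to such a bound is that joins interfere. Two leaves may each be attracted to a centre and yet repel each other. Forbidding all such conflicts can make the algorithm sequential, while ignoring them can worsen the objective.

This raises the following question. *Can both guarantees of additive edge contraction be obtained in polylogarithmic parallel time?* To our knowledge, no sublinear bound was known. We answer the question affirmatively, with the following contributions.

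- ***Rounds:* Star Contraction.** We define maximal star forests, which may contain negative edges. Contracting $O(\log n)$ of them removes all positive edges.
- ***Depth:* Message Passing.** We find a maximal star forest in $O(\log^2 n)$ sampling steps, however much the costs vary. The whole algorithm takes $m\log^{O(1)}n$ work and $O(\log^5 n\log\log n)$ depth on graphs with $n$ nodes and $m$ edges.
- ***Limits:* Order and Stopping Rule.** The task becomes P-hard if each join must be within a factor $n^{1-\varepsilon}$ of the best one. It also becomes P-hard if joins must gain more than a positive threshold instead of more than zero.

## 2. Related Work

**Edge contraction for multicut:** GAEC is due to Keuper et al. [15]. Later work adapts it to dense graphs [2] or learns which edge to contract next [14]. RAMA [1] is the closest work to ours. Its primal variant decreases the objective in each round by contracting only components without negative edges. Its primal-dual variant first changes the costs by message passing between edges and triangles. Our messages also run over triangles, but they compute probabilities and leave the costs unchanged.

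**Parallel agglomerative clustering:** Matching-based contraction was used for modularity in [10, 18], with a heuristic treatment of stars in [10]. The Leiden algorithm [19] guarantees essentially the two properties above, without a depth bound. Dhulipala et al. [9] compute $(1+\varepsilon)$-approximate average linkage in near-linear work and polylogarithmic depth, and show that the exact problem is P-complete. Further hardness results are in [5]. Under average linkage a merge never increases the largest similarity. This fails for additive costs, and by Theorem 9 an approximately greedy order does not help here. Parallel approximation algorithms such as [6] concern unweighted complete graphs.

**Maximal structures in parallel:** Our task contains the maximal independent set problem. Give all edges of a graph cost $-1$ and connect a new node to all others with cost $1$. The nodes that end up in its cluster form a maximal independent set. We take the propose-and-accept scheme and its derandomization from Luby [17] and Alon, Babai and Itai [3]. Random centres and leaves are a standard device, used for example in [9, 16]. Harris [13] finds maximal capacitated packings by rounding a relaxation and tracking the optimum of the residual problem. We use a convex program in a similar role.

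**Matrix scaling:** Our message passing is a damped Sinkhorn iteration. The contraction argument in Lemma 4 is known from unbalanced optimal transport [7].

## 3. Method

Let $G=(V,E,c)$ have $n$ nodes, none of them isolated, and $m$ edges. Put $c_{uv}=0$ for $uv\notin E$. The objective of a clustering is the total cost of the edges between distinct clusters. Joining clusters $X$ and $Y$ lowers it by the *gain*
$$c(X,Y)=\sum_{u\in X,\,v\in Y}c_{uv}.$$
Contraction adds the costs of parallel edges, so gains are edge costs in the contracted graph.

**Definition 1 (Maximal Improving Sequence).** A sequence of joins starting from singleton clusters is *improving* if every join has positive gain when it is made. It is *maximal* if $c(X,Y)\le 0$ for all distinct final clusters $X,Y$.

We count work and depth on a PRAM with unit-cost arithmetic, except that membership in NC refers to bit complexity. "With high probability" means with probability $1-n^{-C}$ for any fixed $C$. Throughout, $n$ is the size of the original graph.

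### 3.1. Rounds: Star Contraction

Let $d_v$ be the number of positive edges at $v$ in the current graph. Write $u\prec h$ if $d_u<d_h$, breaking ties by index. Label every node as a *centre* or a *leaf*. A *candidate* is a positive edge $uh$ with leaf $u$, centre $h$ and $u\prec h$. For distinct candidates $i=uh$ and $j=vh$ with the same centre, let
$$w_{ij}=\max(0,-c_{uv}).$$
All other $w_{ij}$ are zero. Thus $w_{ij}>0$ means that $i$, $j$ and $uv$ form a conflicted triangle, that is, one with exactly one negative edge.

**Definition 2 (Maximal Star Forest).** An ordered set $S$ of candidates with distinct leaves is a *maximal star forest* if

(a) $\sum_{i\in S,\ i\text{ before }j}w_{ij}<c_j$ for every $j\in S$, and

(b) $\sum_{i\in S}w_{ij}\ge c_j$ for every candidate $j$ whose leaf is not covered by $S$.

A round may make progress by removing nodes or by removing positive edges. The potential $\Phi(G)=\sum_v\sqrt{d_v}$ accounts for both.

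**Lemma 3.** *Contracting a maximal star forest $S$ in its order makes only joins of positive gain. The resulting graph $G'$ satisfies*
$$\Phi(G)-\Phi(G')\ \ge\ \frac12\sum_{\text{candidates }uh}d_u^{-1/2}.\tag{1}$$
*For uniform, pairwise independent labels, the right side has expectation at least $\Phi(G)/16$.*

*Proof.* The gain of $j\in S$ is at least $c_j-\sum_{i\text{ before }j}w_{ij}$, which is positive by (a).

Every positive edge of $G'$ contains a positive edge of $G$. Hence a star with centre $h$ and nonempty leaf set $U$ contributes to $\Phi(G')$ at most
$$\Big(d_h+\sum_{u\in U}d_u\Big)^{1/2}\le\sqrt{d_h}+\sum_{u\in U}\frac{d_u}{2\sqrt{d_h}}\le\sqrt{d_h}+\frac12\sum_{u\in U}\sqrt{d_u}.$$
A covered leaf $u$ therefore saves $\sqrt{d_u}/2$. This pays for its at most $d_u$ terms in (1). The contribution of a centre without leaves does not grow.

Now let $v$ be an uncovered leaf with $k\ge1$ candidates. If $vh$ is one of them, then by (b) the negative edges from $v$ to the star of $h$ cancel $c_{vh}$. The contracted edge can then be positive only if $v$ has a positive edge to a leaf of that star. So every positive edge at $v$ in $G'$ contains a positive edge of $G$ that is not a candidate. Thus $v$ saves at least $\sqrt{d_v}-\sqrt{d_v-k}\ge k/(2\sqrt{d_v})$. The contribution of a leaf without candidates does not grow. This proves (1).

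Finally, summing over positive edges $uh$ with $u\prec h$,
$$\Phi(G)=\sum\big(d_u^{-1/2}+d_h^{-1/2}\big)\le2\sum d_u^{-1/2}.$$
Each such edge is a candidate with probability $1/4$. ∎

### 3.2. Depth: Conflicted Triangles & Message Passing

#### 3.2.1 Loads and Prices

We grow $S$ while maintaining (a). The *residual* of a candidate $j$ is $b_j=c_j-\sum_{i\in S}w_{ij}$. The candidate is *live* if $b_j>0$ and its leaf is uncovered. Let $I$ be the set of live candidates, so that (b) holds exactly when $I=\varnothing$. For $i,j\in I$, let $k_i$ be the number of live candidates at the leaf of $i$, including $i$, and let
$$a_{ij}=\min(2,\ w_{ij}/b_j).$$
Fix
$$\theta=1/12,\qquad \Lambda=\lceil\log_2(36n)\rceil,\qquad\rho=2^{-\Lambda}\le\theta/(3n).$$
For $p\in\mathbb R_{>0}^I$ define the *load* $\ell$, the *price* $r$ and the update $T$ by
$$\ell_j(p)=\sum_{i\in I}p_ia_{ij},\qquad r_i(p)=k_i+\sum_{j\in I}\frac{a_{ij}}{1+\ell_j(p)},\qquad T(p)_i=\Big(\frac{\theta}{r_i(p)}\Big)^{\Lambda/(\Lambda+1)}.$$
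The load measures how much of $b_j$ a sample with probabilities $p$ would consume. The price measures how much $i$ takes from other candidates, discounting those that are already heavily loaded. We call one evaluation of $T$ a *sweep*.

**Lemma 4.** *$T$ has a unique fixed point $p^*$. It satisfies*
$$\theta\le p_i^*r_i(p^*)\le2\theta,\qquad \rho\le p_i^*\le2\theta/k_i.\tag{2}$$
*Start from $p_i=\rho$ and perform $\lceil(\Lambda+1)\ln(8\Lambda)\rceil$ sweeps, each accurate up to coordinatewise factors $e^{\pm\eta}$, where $\eta=1/(8\Lambda+8)$. The result is within factors $e^{\pm1/4}$ of $p^*$.*

*Proof.* Suppose $p\le tp'$ with $t\ge1$. Then $1+\ell(p)\le t(1+\ell(p'))$, so $r(p)\ge r(p')/t$ and $T(p)\le t^{\Lambda/(\Lambda+1)}T(p')$. Hence $T$ contracts the complete metric $\max_i|\ln(p_i/p_i')|$ by the factor $\Lambda/(\Lambda+1)$ and has a unique fixed point.

Each row and column of $a$ has at most $n$ nonzero entries, so $k_i\le r_i\le3n$. Thus $1\le r_i/\theta\le2^\Lambda$, and $T(p)_i\,r_i(p)=\theta(r_i(p)/\theta)^{1/(\Lambda+1)}$ lies in $[\theta,2\theta]$. This gives (2).

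The initial distance to $p^*$ is at most $\Lambda$. After $t$ sweeps it is at most $\Lambda e^{-t/(\Lambda+1)}+(\Lambda+1)\eta$. For the stated $t$ this is at most $1/4$. ∎

We multiply the result by $3/4$ and round each entry down to a power of two. The resulting vector is *balanced*, meaning that
$$p^*/4\le p\le p^*.$$
By (2), its entries at any one leaf sum to less than $1$.

#### 3.2.2 Proposals

> **Algorithm 1: Maximal-Star-Forest**
>
> **Data:** Graph with labelled nodes. **Result:** Maximal star forest $S$.
>
> Set $S=\varnothing$. While $I\ne\varnothing$, perform the following *step*:
> 1. Compute a balanced vector $p$ by Lemma 4.
> 2. Every leaf proposes at most one of its live candidates, choosing $i$ with probability $p_i$. Let $Q$ be the set of proposals.
> 3. Accept each $j\in Q$ with $\sum_{i\in Q}w_{ij}<b_j$.
> 4. Append the accepted candidates to $S$ in any order. Update $b$ and $I$.

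Line 3 preserves (a) whatever $p$ is, so the output is always a maximal star forest.

**Theorem 5.** *Suppose each step uses fresh randomness and the proposals of distinct leaves are pairwise independent. Then Algorithm 1 stops after $O(\log^2n)$ steps with high probability.*

The proof is in Section 6.1. Its difficulty is that a residual can shrink many times without reaching zero, so tracking residuals gives a bound that depends on the costs. We instead track the value of a convex program whose minimizer is $p^*$. Shrinking residuals raise this value, yet it never exceeds $\Lambda|I|$.

### 3.3. The Full Algorithm

> **Algorithm 2: Parallel-Additive-Contraction**
>
> **Data:** Graph $G=(V,E,c)$. **Result:** Maximal improving sequence.
>
> While $G$ has a positive edge, perform the following *round*:
> 1. Label each node as centre or leaf, independently and uniformly.
> 2. Compute $S$ by Algorithm 1.
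> 3. Output the joins of $S$ in order and contract them.

**Theorem 6.** *For arbitrary real costs, Algorithm 2 outputs a maximal improving sequence. With high probability it uses $O(\log n)$ rounds, $m\log^{O(1)}n$ work and $O(\log^5n\log\log n)$ depth. For integer costs given in binary, a deterministic version with $O(\log n)$ rounds runs in NC.*

*Proof.* Correctness follows from Lemma 3 and the stopping rule. Initially $\Phi\le n^{3/2}$, and $\Phi\ge2$ while a positive edge exists. Each round multiplies $\mathbb E\Phi$ by at most $15/16$, so Markov's inequality bounds the number of rounds.

A round has $O(\log^2n)$ steps by Theorem 5, and a step has $O(\log n\log\log n)$ sweeps by Lemma 4. Section 6.2 implements a sweep, and every other operation, in $m\log^{O(1)}n$ work and $O(\log n)$ depth. It also gives the deterministic version. ∎

The algorithm can post-process the output of any other solver, and it extends to modularity-type costs.

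**Corollary 7.** *Given any clustering $\mathcal C$, one can compute within the same bounds a maximal improving sequence whose final objective is at most that of $\mathcal C$. The same holds for the dense costs*
$$c_{uv}=A_{uv}-\gamma x_ux_v\qquad(u\ne v),\tag{3}$$
*where $\gamma\ge0$, $x\in\mathbb R_{\ge0}^V$ and $A$ is supported on the $m$ edges of $E$.*

*Proof.* As in [19], we first refine $\mathcal C$. Run Algorithm 2 with all costs between clusters of $\mathcal C$ set to zero. Its joins have the same gains under the original costs. Any two resulting pieces of a cluster of $\mathcal C$ have nonpositive mutual cost, so the refinement is no worse than $\mathcal C$. Now restore the costs and run Algorithm 2 on the contracted graph. Section 6.2 treats the costs (3). ∎

Modularity [8] and the constant Potts model both have join gains proportional to those of (3). In the terms of [19], a clustering is *$\gamma$-separated* if no join improves it. A cluster is *$\gamma$-connected* if it is a single node or splits into two $\gamma$-connected parts with nonnegative mutual cost. These are the two properties guaranteed after each Leiden iteration. Corollary 7 provides both, with no loss of quality against the input clustering.

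## 4. Lower Bounds

**Number of rounds.** Call a set of positive edges *conflict-free* if no negative edge has both ends in one of its components. Both contraction rules of [1], matching and spanning forest, produce such sets.

**Lemma 8.** *There are $n$-node instances on which removing all positive edges takes*

*(a) at least $\log_3n$ rounds if every round contracts disjoint stars,*

*(b) at least $n-1$ rounds if every round contracts a conflict-free set.*

*Proof.* For (a), take a path with positive costs. It remains a path, and each star has at most three nodes.

For (b), connect a node $h$ to all others with cost $n$, and give every other pair cost $-1$. After $t$ nodes have joined $h$, each remaining node has cost $n-t>0$ to that cluster. Any two of these positive edges conflict, so a round contracts at most one. ∎

Part (b) applies to the purely primal variant of RAMA. It says nothing about the primal-dual variant, whose joins are chosen with modified costs.

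**Order and stopping rule.** Call an improving sequence *$\alpha$-greedy* if each join gains at least $1/\alpha$ times the largest gain available. GAEC is the case $\alpha=1$.

**Theorem 9.** *Fix $0<\varepsilon<1$. Each of the following tasks is P-hard, even for integer costs of absolute value at most $3n$:*

*(a) computing the final clustering of some $n^{1-\varepsilon}$-greedy maximal improving sequence,*

*(b) computing some clustering obtained by making joins of gain greater than $1$ until none is left.*

*Proof.* The *3-core* of a graph $\Gamma$ is its largest induced subgraph of minimum degree at least $3$. Deciding whether it is empty is P-complete [4, 12]. The nodes outside the core can be ordered so that each has at most two neighbours that are later in the order or lie in the core.

Let $\Gamma$ have $n_0$ nodes. Take $K$ copies of each, where $K=(2n_0)^{\lceil1/\varepsilon\rceil}$ in (a) and $K=2$ in (b). Connect any two copies of adjacent nodes with cost $1$. Add a node $s$ with cost $K(3-\deg_\Gamma v)$ to each copy of $v$. This is a logspace construction. In (a) we have $n=Kn_0+1\le K^{1+\varepsilon}$, so $n^{1-\varepsilon}<K$.

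Let $X$ be the current cluster of $s$. A copy $v'\notin X$ of $v$ has
$$c(X,\{v'\})=K(3-\deg_\Gamma v)+\#\{\text{copies in $X$ of neighbours of }v\}.$$
Suppose that $X$ contains no copy of a core node and that all other clusters are singletons, as is true initially. Then this cost is at most $0$ whenever $v$ is in the core.

If $X$ misses a copy of some non-core node, take the first such node in the order. Its missing copy has gain at least $K$. Joins not involving $X$ have gain at most $1$, so both (a) and (b) forbid them. The next join therefore adds a copy of a non-core node to $X$, and our supposition persists.

Eventually $X$ consists of $s$ and all copies of non-core nodes. It then has nonpositive cost to every remaining node, hence to every union of them, and is never joined again. So the final clustering has a single cluster if and only if the core is empty. ∎

## 5. Conclusion

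Both guarantees of additive edge contraction can be obtained in near-linear work and polylogarithmic depth. Few rounds are possible only if negative edges may be contracted along with positive ones. Unless P = NC, the greedy order must be given up as well.

Our results are worst-case bounds. We have not optimized constants or run experiments, and we claim no approximation ratio beyond that inherited through Corollary 7. Local optimality under single-node moves is unlikely to be attainable in the same way, since it is PLS-complete [11]. It remains open whether a maximal star forest can be found in $O(\log n)$ steps, as a maximal independent set can.

## References

[1] A. Abbas, P. Swoboda. RAMA: A rapid multicut algorithm on GPU. CVPR 2022. arXiv:2109.01838.

[2] A. Abbas, P. Swoboda. ClusterFuG: Clustering fully connected graphs by multicut. ICML 2023.

[3] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

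[4] R. Anderson, E. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

[5] M. Bateni, L. Dhulipala, K. Gowda, D. E. Hershkowitz, R. Jayaram, J. Łącki. It's hard to HAC with average linkage! arXiv:2404.14730.

[6] N. Cao, S.-E. Huang, H.-H. Su. Breaking 3-factor approximation for correlation clustering in polylogarithmic rounds. SODA 2024.

[7] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. Math. Comp., 2018.

[8] A. Clauset, M. Newman, C. Moore. Finding community structure in very large networks. Phys. Rev. E, 2004.

[9] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. NeurIPS 2022.

[10] B. Fagginger Auer, R. Bisseling. Graph coarsening and clustering on the GPU. Contemp. Math. 588, 2013.

[11] M. Gairing, R. Savani. Computing stable outcomes in hedonic games. SAGT 2010.

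[12] R. Greenlaw, H. J. Hoover, W. Ruzzo. *Limits to Parallel Computation.* Oxford University Press, 1995.

[13] D. Harris. Lopsidependency in the Moser–Tardos framework: Beyond the lopsided Lovász local lemma. arXiv:1610.02420.

[14] J. Irmai, L. F. Naumann, B. Andres. Graph neural networks with triangle-based messages for the multicut problem. arXiv:2605.13673.

[15] M. Keuper, E. Levinkov, N. Bonneel, G. Lavoué, T. Brox, B. Andres. Efficient decomposition of image and mesh graphs by lifted multicuts. ICCV 2015.

[16] C. Koufogiannakis, N. Young. Distributed algorithms for covering, packing and maximum weighted matching. Distributed Computing, 2011.

[17] M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput., 1986.

[18] E. J. Riedy, H. Meyerhenke, D. Ediger, D. Bader. Parallel community detection for massive graphs. Contemp. Math. 588, 2013.

[19] V. Traag, L. Waltman, N. J. van Eck. From Louvain to Leiden: guaranteeing well-connected communities. Scientific Reports, 2019.

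## 6. Appendix

### 6.1. Proof of Theorem 5

Fix the state at the start of a step. All sums run over $I$. Define the *shares*
$$q_{ij}(p)=\frac{p_ia_{ij}}{1+\ell_j(p)}.$$
They satisfy
$$\sum_iq_{ij}(p)=\frac{\ell_j(p)}{1+\ell_j(p)}<1,\qquad p_ir_i(p)=k_ip_i+\sum_jq_{ij}(p).\tag{4}$$

**Definition 10 (Potential).** For $z\in\mathbb R^I_{>0}$ and a nonnegative matrix $\tilde a$, let
$$F(z,\tilde a)=\sum_{j}\Big[\ln\Big(1+\sum_iz_i\tilde a_{ij}\Big)+k_jz_j+\theta\Lambda z_j^{-1/\Lambda}\Big].$$
Put $\Psi=F(p^*,a)$ and $\Pi=3\Lambda|I|-\Psi$. Both are zero if $I=\varnothing$.

**Lemma 11.** *If $\tilde a$ has the same support as $a$, then for every $z$,*
$$F(z,\tilde a)\ \ge\ \Psi+\sum_{i,j:\,a_{ij}>0}q_{ij}(p^*)\ln\frac{\tilde a_{ij}}{a_{ij}}.$$
*Moreover, $2\Lambda|I|\le\Pi\le3\Lambda|I|$.*

*Proof.* In the variables $\ln z_i$ and $\ln\tilde a_{ij}$, the function $F$ is a sum of log-sum-exp functions and exponentials. It is therefore jointly convex. At $(p^*,a)$ its derivative with respect to $\ln z_i$ is
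$$p_i^*r_i(p^*)-\theta(p_i^*)^{-1/\Lambda},$$
which vanishes because $T(p^*)=p^*$. Its derivative with respect to $\ln\tilde a_{ij}$ is $q_{ij}(p^*)$. The first claim is the tangent inequality.

Taking $\tilde a=a$ and $z_i=\rho$ gives $0\le\Psi\le(3n\rho+2\theta\Lambda)|I|\le\Lambda|I|$. ∎

Let $p$ be the balanced vector used in the step. Call $i$ *safe* if $\ell_i(p)\le1/2$. Let $D$ be the number of candidates that die in the step, that is, cease to be live. Define
$$s_j=\sum_{i\text{ safe},\ a_{ij}<1}q_{ij}(p),\qquad Y_j=\min\Big(1,\sum_{i\text{ accepted}}a_{ij}\Big),\qquad R=D+\frac18\sum_js_jY_j.$$
Primes denote quantities after the step.

**Lemma 12.** *For every outcome of the step, $\Pi-\Pi'\ge R$.*

*Proof.* Put $\tilde a_{ij}=(1+Y_j)a_{ij}$ if $a_{ij}<1$, and $\tilde a_{ij}=a_{ij}$ otherwise. All entries are at most $2$.

If $j$ survives, every accepted $i$ has $w_{ij}<b_j$ and so $a_{ij}=w_{ij}/b_j$. It follows that $b_j'=(1-Y_j)b_j$. Since $1+Y_j\le1/(1-Y_j)$, we obtain
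$$\tilde a_{ij}\le a_{ij}'\qquad\text{for all }i,j\in I'.$$

Let $z$ equal the new fixed point on $I'$, and let $z_i=\rho$ on $I\setminus I'$. All its entries are at most $1$. By the last inequality, $F(z,\tilde a)$ can exceed $\Psi'$ only through dead candidates. Each of them contributes in three ways:

(i) Its own summand is at most $\ln(1+2n)+n\rho+2\theta\Lambda$.

(ii) It adds at most $2\rho$ to each of at most $n$ loads of survivors. This raises their logarithmic terms by at most $2n\rho$ in total.

(iii) It adds $1$ to $k_j$ for the survivors $j$ at its leaf. By (2), their values $z_j$ sum to at most $2\theta$.

Together these are at most $\Lambda+\Lambda/6+3\theta\le2\Lambda$. Hence $F(z,\tilde a)\le\Psi'+2\Lambda D$.

On the other hand, $q_{ij}(p^*)\ge q_{ij}(p)/4$ because $p$ is balanced, and $\ln(1+Y_j)\ge Y_j/2$. Lemma 11 thus gives $F(z,\tilde a)\ge\Psi+\frac18\sum_js_jY_j$. Combining the two bounds,
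$$\Pi-\Pi'=3\Lambda D+\Psi'-\Psi\ \ge\ \Lambda D+\frac18\sum_js_jY_j\ \ge\ R.\qquad∎$$

**Lemma 13.** *There is an absolute constant $\kappa>0$ with $\mathbb ER\ge\kappa|I|$.*

*Proof.* By (2) and (4),
$$\sum_j\frac{\ell_j(p^*)}{1+\ell_j(p^*)}\le\sum_ip_i^*r_i(p^*)\le\frac{|I|}6.$$
An unsafe $j$ contributes more than $1/3$ to the left side, because $p\le p^*$. So at least half of the candidates are safe. Since $r$ is nonincreasing in $p$, we also have $p_ir_i(p)\ge p_i^*r_i(p^*)/4\ge\theta/4$. Summing (4) over safe $i$ gives
$$M_1+M_2+M_3\ge|I|/96,\tag{5}$$
where
$$M_1=\sum_{i\text{ safe}}k_ip_i,\qquad M_2=\sum_j\ \sum_{i\text{ safe},\ a_{ij}\ge1}q_{ij}(p),\qquad M_3=\sum_js_j.$$

A proposal $i$ is rejected only if $\sum_{i'\in Q}a_{i'i}\ge1$. The candidates $i'$ with $a_{i'i}>0$ belong to other leaves. By pairwise independence, this sum has expectation $\ell_i(p)$ given $i\in Q$. By Markov's inequality, a safe $i$ is therefore accepted with probability at least $p_i/2$.

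Now fix $j$. Take weights $\lambda_i\in[0,1]$ supported on safe candidates with $a_{ij}>0$, such that $\mu=\sum_ip_i\lambda_i\le1$. These candidates share a centre, so they have distinct leaves. Two of them, $i$ and $i'$, are thus both accepted with probability at most $p_ip_{i'}$. Hence $Z=\sum_{i\text{ accepted}}\lambda_i$ satisfies $\mathbb EZ\ge\mu/2$ and $\mathbb EZ^2\le\mathbb EZ+\mu^2$. From $\min(1,Z)\ge Z-Z^2/4$ we get
$$\mathbb E\min(1,Z)\ \ge\ \tfrac38\mu-\tfrac14\mu^2\ \ge\ \mu/8.\tag{6}$$

We treat the three terms of (5) in turn.

(i) An accepted $i$ kills all $k_i$ live candidates at its leaf. Hence $\mathbb ED\ge M_1/2$.

(ii) Take $\lambda_i=a_{ij}/(2+2\ell_j(p))$ for safe $i$ with $a_{ij}\ge1$. If $Z>0$, then $j$ dies. Summing (6) over $j$ gives $\mathbb ED\ge M_2/16$.

(iii) Take $\lambda_i=a_{ij}/(1+\ell_j(p))$ for safe $i$ with $a_{ij}<1$. Then $\mu=s_j$ and $Y_j\ge\min(1,Z)$, so $\mathbb EY_j\ge s_j/8$.

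By these bounds and Cauchy–Schwarz,
$$\mathbb ER\ \ge\ \frac{M_1+M_2}{18}+\frac1{64}\sum_js_j^2\ \ge\ \frac{M_1+M_2}{18}+\frac{M_3^2}{64|I|}.$$
By (5), either $M_1+M_2$ or $M_3$ is at least $|I|/192$. So $\kappa=1/(64\cdot192^2)$ works. ∎

*Proof of Theorem 5.* Conditional on the state before a step, Lemmas 11–13 give
$$\mathbb E\Pi'\le\Big(1-\frac{\kappa}{3\Lambda}\Big)\Pi.\tag{7}$$
Initially $\Pi\le3\Lambda m$. Also $\Pi\ge0$ always, and $\Pi\ge2\Lambda$ while $I\ne\varnothing$. The probability that $I\neq\varnothing$ after $t$ steps is therefore at most $\frac32m\,e^{-\kappa t/(3\Lambda)}$. This is below $n^{-C}$ for some $t=O(\log^2n)$. ∎

### 6.2. Parallel Implementations

**Acceptance and contraction.** Let $Q$ contain at most one candidate per leaf. A negative edge $uv$ gives rise to at most two pairs $(i,j)$ with $i\in Q$ and $w_{ij}>0$. We can thus list all these pairs and compute $\sum_{i\in Q}w_{ij}$ or $\sum_{i\in Q}a_{ij}$ for all $j$ at once. With sorting, binary search and prefix sums this takes $O(m\log n)$ work and $O(\log n)$ depth. The same primitives sample proposals and contract the stars.

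**Sweeps.** The matrix $a$ can have far more than $m$ nonzero entries, so we estimate loads and prices by sampling. Put $\delta=\eta/8$ and $L=\lceil C'\delta^{-2}\ln n\rceil=O(\log^3n)$, where $C'$ is a large constant. By Bernstein's inequality, a sum $W$ of independent variables in $[0,2\beta/L]$ satisfies
$$\Pr\big[\,|W-\mathbb EW|>\delta(\beta+\mathbb EW)\,\big]\le2e^{-\delta^2L/6}.\tag{8}$$

For the loads, draw $L$ proposal sets $Q_1,\dots,Q_L$ from the current iterate $p$, with all choices independent. Put
$$\hat\ell_j=\frac1L\sum_{t=1}^L\sum_{i\in Q_t}a_{ij}.$$
By (8) with $\beta=1$, the value $1+\hat\ell_j$ is within factors $1\pm\delta$ of $1+\ell_j(p)$.

For the prices, give each node $v$ an independent uniform value $\xi_v\in[0,1]$. For $i=uh$, let $\pi_i$ be $\min(1,L/k_i)$ rounded up to a power of two. Put
$$\hat r_i=k_i+\frac1{\pi_i}\sum_{j=vh\in I:\ \xi_v\le\pi_i}\frac{a_{ij}}{1+\hat\ell_j}.$$
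Condition on $\hat\ell$. If $\pi_i=1$ there is no sampling error, and otherwise (8) applies with $\beta=k_i$. So $\hat r_i$ is within factors $e^{\pm\eta/2}$ of $r_i(p)$. The power in $T$ is needed only up to another factor $e^{\pm\eta/2}$ and can be read from a table. Since $\hat r_i\ge k_i$, every iterate satisfies $p_i\le3\theta/k_i$. Proposal sets are therefore always well defined.

To evaluate $\hat r_i$, sort the neighbours of $u$ by $\xi$ and scan those with $\xi_v\le\pi_i$. With high probability there are $O(\pi_i\deg u+\log n)$ of them. The $k_i$ candidates at $u$ together scan $O(L\deg u+k_i\log n)$ entries. A sweep thus takes $m\log^{O(1)}n$ work and $O(\log n)$ depth.

Theorem 5 applies to the run in which every inaccurate estimate is replaced by the exact value. By a union bound, the actual run coincides with that run with high probability.

**Dense costs.** Contraction preserves the form (3), by adding entries of $A$ and of $x$. All positive edges lie in the support of $A$, so there are at most $m$ candidates. Every sum needed above runs over the candidates at one centre that belong to a proposal set, an accepted set, or one of the $O(\log n)$ sets $\{vh\in I:\xi_v\le2^{-t}\}$.

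First evaluate these sums as if $w_{ij}=\gamma x_ux_v$ for all $i=uh$ and $j=vh$. Sums of $w$ then factorize. Also $a_{ij}=\min(2,\ x_u\cdot\gamma x_v/b_j)$ is a truncated product. Sort each set by $x_u$ for loads, or by $x_v/b_j$ for prices. Each sum then follows from prefix sums and one binary search for the truncation point.

Finally, remove the term $i=j$ and correct the terms with $A_{uv}\ne0$. These are listed exactly as in the sparse case, so the bounds are unchanged. In the first run of Corollary 7, candidates with a common centre lie in one cluster of $\mathcal C$, so the same formulas apply.

**Derandomization.** Draw the labels from a pairwise independent space of size $O(n)$. Try all its points in parallel and keep the one maximizing $\sum_{\text{candidates }uh}1/\lceil\sqrt{d_u}\,\rceil$. The rounding loses at most a factor $2$. By Lemma 3, each round then lowers $\Phi$ by at least $\Phi/32$.

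In each sweep, compute loads and prices exactly in rational arithmetic, and round $T(p)$ to $O(\log n)$ bits. The entries of the balanced vector are powers of two that are at least $\rho/4$, hence multiples of $2^{-\Lambda-2}$.

Identify the leaves with distinct elements of the field of size $2^{\Lambda+2}$. For uniform field elements $\sigma,\tau$, the values $\sigma+\tau u$ are uniform and pairwise independent, so they realize the proposal probabilities exactly. Try all $O(n^2)$ pairs $(\sigma,\tau)$ and keep the outcome with the largest $R$. By Lemma 13 it has $R\ge\kappa|I|$. By Lemma 12, inequality (7) then holds without the expectation.

All costs and residuals are sums of input costs, so their bit lengths stay polynomial. Each sweep, and each evaluation of $R$, consists of a constant number of layers of sums, products, quotients and comparisons of rationals. These operations are in NC, and polylogarithmically many layers are executed in sequence. Hence the whole algorithm is in NC.
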